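# SPURIOUS LOCAL SOLUTIONS CREATED BY A GAIN BOUND IN THE QUADRATIC EIGENVALUE ASSIGNMENT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares formulation of quadratic eigenvalue assignment, with optimally matched eigenvalues, is studied under a bound on the norm of the feedback. It is shown that the bound can create spurious local solutions even when it exceeds the norm of an exact controller by any prescribed factor. The obstruction is measured by the factor by which the objective must rise on a feasible route from the zero gain to an exact controller. For one actuator, $n$ degrees of freedom and $q$ reassigned eigenvalue pairs, the worst factor has exact order $nq$. For two or more actuators it is unbounded for every $n\ge5$, even if a single well separated pair is moved. On the latter examples, a modified Newton barrier method started at zero never reduces the objective by more than a prescribed, arbitrarily small fraction.

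*2020 Mathematics Subject Classification.* 93B55, 90C26, 90C51, 15A42.

*Key words and phrases.* Quadratic eigenvalue assignment, bounded feedback, spurious local minima, barrier method.

## 1. Introduction

Consider the control system

$$M\ddot x+D\dot x+Nx=Bu,\qquad u=K_1\dot x+K_2x,\tag{1}$$

where $M,D,N\in\mathbb R^{n\times n}$, $M$ is nonsingular and $B\in\mathbb R^{n\times p}$. Let $\kappa\in\mathbb R^{2np}$ collect the entries of $K_1$ and $K_2$. The closed-loop eigenvalues $\lambda_i(\kappa)$ are the roots of the monic polynomial

$$\chi_\kappa(s)=\det\big(s^2M+s(D-BK_1)+N-BK_2\big)/\det M .$$

Given desired eigenvalues $\hat\lambda_1,\dots,\hat\lambda_{2n}$, closed under conjugation, put

$$f(\kappa)=\frac12\min_{\pi}\sum_{i=1}^{2n}|\lambda_{\pi(i)}(\kappa)-\hat\lambda_i|^2,\tag{2}$$

where $\pi$ runs over all permutations. The function $f$ is continuous, and its zeros are called *exact controllers*.

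Least-squares objectives of this kind were used for output feedback in [7, 10]. Anis, Abdelkader and Mostafa [1] apply them to (1). They leave the ordering of the eigenvalues unspecified, and the optimal ordering (2) is used throughout this article. To obtain small gains they introduce the problem

$$\text{(CP)}\qquad \min f(\kappa)\quad\text{s.t.}\quad h(\kappa)=u_b-\|\kappa\|^2\ge0,$$

which they treat through the subproblems

$$\text{(BP)}\qquad \min\ \phi^{\mu}(\kappa)=f(\kappa)-\mu\log h(\kappa),\qquad \mu\downarrow0 .$$

Their method seeks local solutions, and it performs well in their experiments. One may therefore hope that it solves the assignment problem whenever the system is controllable and $u_b$ leaves enough room for an exact controller. This article determines how badly that hope can fail.

Related difficulties are known. Stabilization by state feedback with interval bounds on the entries is NP-hard [2]. Sparsity constraints can disconnect the set of stabilizing gains [4]. Locally optimal solutions of minimum-gain pole placement are characterized in [6]. These results concern other feasible sets or objectives, and we know of no earlier estimate of the depth of the local minima of (CP).

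Assume that $f(0)>0$ and that some exact controller $\kappa_*$ is feasible. For $\theta\ge1$, let $\mathcal C(\theta)$ be the connected component containing $0$ of the set

$$\{\kappa:\ h(\kappa)\ge0,\ f(\kappa)\le\theta f(0)\}.$$

Define the *climb ratio*

$$\Theta=\inf\{\theta\ge1:\ \mathcal C(\theta)\text{ contains an exact controller}\}.$$

On every feasible path from $0$ to an exact controller, the objective reaches at least $\Theta f(0)$. The results are as follows.

- If $p=1$ and $q$ conjugate pairs are reassigned, then $\Theta\le4nq$ (Theorem 2.1). There are controllable systems with $\Theta\ge nq/20$ (Theorem 3.3).
- If $n\ge5$ and $2\le p\le n$, then $\Theta$ is unbounded, already for $q=1$. On these examples, the exact-Hessian version of Algorithm 5.1 of [1], started at zero, makes arbitrarily little relative progress (Theorem 4.4).

In both constructions, the radius $\sqrt{u_b}$ may exceed $\|\kappa_*\|$ by any factor $\Lambda$ fixed in advance, with the system depending on $\Lambda$. In both, removing the bound opens a path along which $f$ decreases strictly to zero.

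Subsection 1.1 collects three tools. Section 2 proves the upper bounds for one actuator, and Section 3 gives the matching example. Section 4 treats several actuators and the barrier method.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The unit vectors are $e_j$. For monic polynomials $a,b$ of equal degree with roots $\alpha_j,\beta_j$, let $d_1(a,b)$ and $d_2(a,b)$ be the minima over $\pi$ of the $\ell^1$ and $\ell^2$ norms of $(\alpha_{\pi(j)}-\beta_j)_j$. Both are metrics. With $\hat\chi=\prod_i(s-\hat\lambda_i)$, one has $f(\kappa)=\frac12d_2(\chi_\kappa,\hat\chi)^2$.

### 1.1. Preliminaries

The first lemma converts a climb into a spurious local solution.

**Lemma 1.1.** *Let $\theta>1$, and suppose that $f>0$ on $\mathcal C(\theta)$. Then $\mathcal C(\theta)$ contains a local minimizer of (CP) and, for every $\mu>0$, a local minimizer of (BP). None of them is an exact controller.*

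*Proof.* Put

$$\psi^\mu=f+\mu\log(u_b/h)\quad(\mu>0),\qquad \psi^0=f.\tag{3}$$

For $\mu>0$, this function differs from $\phi^\mu$ by a constant and tends to $+\infty$ as $h\downarrow0$. For all $\mu\ge0$, we have $\psi^\mu\ge f$ and $\psi^\mu(0)=f(0)$.

Let $\bar\kappa$ minimize $\psi^\mu$ on the compact set $\mathcal C(\theta)$. Then $f(\bar\kappa)\le f(0)<\theta f(0)$. The feasible part of a small ball around $\bar\kappa$ is convex, so it lies in $\mathcal C(\theta)$. Hence $\bar\kappa$ is a local minimizer. □

**Lemma 1.2.** *For every monic polynomial $c$, one has $d_1(ac,bc)=d_1(a,b)$.*

*Proof.* It suffices to take $c=s-z$. The inequality $\le$ is clear. If a matching contains the pairs $(\alpha,z)$ and $(z,\beta)$, replace them by $(\alpha,\beta)$ and $(z,z)$. By the triangle inequality this does not increase the cost, which gives $\ge$. □

**Lemma 1.3** (Sun [8]). *If $A\in\mathbb C^{\ell\times\ell}$ is normal and $Z\in\mathbb C^{\ell\times\ell}$ is arbitrary, then*

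$$d_2\big(\det(sI-Z),\det(sI-A)\big)^2\le\ell\,\|Z-A\|_F^2 .$$

## 2. Upper bounds for one actuator

For $p=1$ the feedback term has rank at most one, with fixed column $B$, so $\chi_\kappa$ is affine in $\kappa$. Segments of gains therefore give segments of polynomials. The next lemma controls the roots along such a segment without any separation assumption.

**Lemma 2.4.** *Let $a,b$ be monic of degree $\ell$, and let $0\le\tau\le1$. Then*

$$d_2\big(\tau a+(1-\tau)b,\ b\big)^2\le\ell\,d_1(a,b)^2 .$$

*Proof.* Order the roots so that $d_1(a,b)=\sum_j|\alpha_j-\beta_j|$, and choose $v\in\mathbb C^\ell$ with $v_j^2=\alpha_j-\beta_j$. Let $U$ be the strictly upper triangular part of $vv^T$, and set

$$Z(\tau)=\operatorname{diag}(\beta_j)-U+\tau vv^T .$$

The matrix $Z(0)$ is upper triangular with diagonal $(\beta_j)$. The matrix $Z(1)$ is lower triangular with diagonal $(\alpha_j)$. Since $vv^T$ has rank at most one, $\det(sI-Z(\tau))$ is affine in $\tau$. Thus it equals $\tau a+(1-\tau)b$.

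Each entry of $Z(\tau)-\operatorname{diag}(\beta_j)$ is $\tau v_iv_j$ or $(\tau-1)v_iv_j$. The Frobenius norm of this difference is therefore at most $\sum_j|v_j|^2=d_1(a,b)$. Now apply Lemma 1.3. □

**Theorem 2.1.** *Let $p=1$, let $\kappa_*$ be an exact controller, and let $\kappa_0$ be any gain. Suppose that $\chi_{\kappa_0}$ and $\hat\chi$ have a common factor of degree $2n-\ell$. Then*

$$f(\kappa)\le2n\ell\,f(\kappa_0)\qquad\text{for all }\kappa\text{ on the segment }[\kappa_0,\kappa_*].$$

*In particular, if $\kappa_*$ is feasible, then $\Theta\le4n^2$. If only $q$ pairs are reassigned, then $\Theta\le4nq$.*

*Proof.* Write $\chi_{\kappa_0}=ac$ and $\hat\chi=bc$, with $a,b$ monic of degree $\ell$. On the segment, $\chi_\kappa=(\tau a+(1-\tau)b)c$. Lemmas 2.4 and 1.2 and the Cauchy–Schwarz inequality give

$$2f(\kappa)\le\ell\,d_1(a,b)^2=\ell\,d_1(\chi_{\kappa_0},\hat\chi)^2\le2n\ell\cdot2f(\kappa_0).$$

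The feasible set is convex, so the bounds on $\Theta$ follow with $\kappa_0=0$. □

Near separated desired eigenvalues, no climb is needed.

**Theorem 2.2.** *Let $p=1$, let $\kappa_*$ be a feasible exact controller, and suppose that $\Delta=\min_{i\ne j}|\hat\lambda_i-\hat\lambda_j|>0$. Then no feasible $\kappa$ with $0<d_1(\chi_\kappa,\hat\chi)\le\Delta/4$ is a local minimizer of (CP).*

*Proof.* Order the eigenvalues so that the residuals $r_i=\lambda_i-\hat\lambda_i$ satisfy $\sum_i|r_i|\le\Delta/4$. Then $|\lambda_i-\lambda_j|\ge3\Delta/4$ for $i\neq j$, and this ordering is optimal in (2) near $\kappa$.

In the feasible direction $\kappa_*-\kappa$, the derivative of $\lambda_i$ is

$$-\frac{\hat\chi(\lambda_i)}{\chi_\kappa'(\lambda_i)}=-r_i\prod_{j\ne i}\Big(1+\frac{r_j}{\lambda_i-\lambda_j}\Big).$$

The product differs from $1$ by at most $e^{1/3}-1<\frac12$. So the directional derivative of $f$ is at most $-\frac12\sum_i|r_i|^2<0$. □

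## 3. A matching lower bound for one actuator

The example uses a chain with a single damper. That such chains realize arbitrary stable spectra is classical; see Veselić [9]. The construction is recalled because its continuity is needed.

**Lemma 3.5.** *Let $a$ be a real monic polynomial of degree $2q$ whose roots lie in the open left half-plane. There is a system (1) with $\chi_0=a$ in which*

$$M=I_q,\qquad D=c\,e_1e_1^T\ \ (c>0),\qquad B=e_1,$$

*and $N$ is symmetric, tridiagonal and positive definite. The linear map $L_a:\kappa\mapsto\chi_\kappa-a$ is a bijection onto the real polynomials of degree less than $2q$, and it depends continuously on $a$.*

*Proof.* Write $a(s)=E_0(s^2)+c\,sE_1(s^2)$, with $E_0,E_1$ monic of degrees $q$ and $q-1$. By the Hermite–Biehler theorem [5, Ch. XV], $c>0$ and the roots of $E_0,E_1$ are negative, simple and strictly interlacing. The Euclidean algorithm therefore produces monic polynomials $E_j$ of degree $q-j$ with

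$$E_{j-1}(y)=(y+\alpha_j)E_j(y)-\beta_j^2E_{j+1}(y),\qquad\beta_j>0,\quad 1\le j<q,$$

and $E_{q-1}=y+\alpha_q$. All the coefficients depend continuously on $a$.

Let $N$ have diagonal entries $\alpha_j$ and off-diagonal entries $-\beta_j$. The trailing principal minors of $yI+N$ are the $E_j$. Hence $N$ is positive definite and $\chi_0=a$. Expansion along the first row gives

$$\chi_\kappa(s)-a(s)=-\sum_{j=1}^q\big((K_2)_j+s(K_1)_j\big)\,\beta_1\cdots\beta_{j-1}E_j(s^2).$$

The $2q$ polynomials multiplying the gains have the distinct degrees $0,\dots,2q-1$, so $L_a$ is bijective. □

The roots of $w^q+1$ and $w^q-1$ are close to each other, but all roots of their average lie at the origin. The sensitivity of $w^q+t$ at $t=0$ is a familiar example in eigenvalue perturbation theory. In the following construction, the gain bound forces every feasible route to pass near this collapse.

**Theorem 3.3.** *Let $1\le q\le n$, $k=\lfloor n/q\rfloor$, $\Lambda\ge1$ and $1<\theta<q^2k/\pi^2$. There are a controllable system (1) with*

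$$p=1,\qquad M=I,\qquad D=D^T\succeq0,\qquad N=N^T\succ0,$$

*and distinct, nonreal, stable desired eigenvalues that reassign exactly $q$ pairs, such that the exact controller $\kappa_*$ has the following properties.*

*(a) If $\|\kappa_*\|^2\le u_b\le\Lambda^2\|\kappa_*\|^2$, then $f\ge f(0)/20$ on $\mathcal C(\theta)$. Hence $\Theta\ge\theta$, and (CP) and every (BP) have spurious local minimizers.*

*(b) Without the bound, there is a path from $0$ to $\kappa_*$ along which $f$ decreases strictly.*

Since $qk>n/2$, one may take $\theta=nq/20$ whenever $nq>20$. For $nq\le20$, the inequality $\Theta\ge nq/20$ is trivial.

*Proof.* **The system.** For small $\rho>0$, put

$$g(s)=(s+1)^2+\rho^2,\qquad \varepsilon=(2\rho^3)^q,\qquad s_\rho(w)=-1+\mathrm i\rho(1-\rho w).$$

Then

$$g(s_\rho(w))^q=\varepsilon\,w^q(1-\rho w/2)^q.\tag{4}$$

Take the chain of Lemma 3.5 for $a=g^q+\varepsilon$. As $\rho\to0$, this polynomial tends to $(s+1)^{2q}$. Hence it is stable for small $\rho$, and both $L_a$ and $L_a^{-1}$ remain bounded.

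Let $\mathcal W$ consist of the $q(k-1)$ points

$$\exp\big(\mathrm i\pi(2j+l/k)/q\big),\qquad 0\le j<q,\quad 1\le l<k,\tag{5}$$

and of $n-qk$ further distinct points of the unit circle that are not roots of $w^{2q}-1$. For each $w\in\mathcal W$, append an uncoupled oscillator with unit mass, eigenvalues $s_\rho(w)$ and $\overline{s_\rho(w)}$, and entry $\eta$ in $B$. Its damping and stiffness are positive for small $\rho$.

Let $P$ be the product of the characteristic polynomials of these $n-q$ oscillators, and set

$$\hat\chi=(g^q-\varepsilon)P .$$

For every $\eta$, an exact controller $\kappa_*$ is given by $L_a^{-1}(-2\varepsilon)$ on the chain and zero on the oscillators, because the closed-loop pencil is then block triangular. In particular, $\|\kappa_*\|=O(\varepsilon)$.

**The objective on the ball.** First take $\eta=0$. For $\|\kappa\|\le\Lambda\|\kappa_*\|$, we have

$$\chi_\kappa=(g^q+\varepsilon Q_\kappa)P,$$

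where $Q_\kappa$ is a real polynomial of degree less than $2q$. Its coefficients are bounded independently of $\rho$ and $\kappa$. The real number $t(\kappa)=Q_\kappa(-1)$ is affine in $\kappa$, with $t(0)=1$ and $t(\kappa_*)=-1$. By (4),

$$\varepsilon^{-1}(g^q+\varepsilon Q_\kappa)(s_\rho(w))=w^q+t(\kappa)+O(\rho),$$

uniformly for $\kappa$ in the ball and $w$ in compact sets.

By Hurwitz's theorem, $q$ roots of $g^q+\varepsilon Q_\kappa$ have the form $s_\rho(w_j+o(1))$, where the $w_j$ are the roots of $w^q+t(\kappa)$. The error is uniform in $\kappa$, as one sees by passing to subsequences on which the bounded quantity $t(\kappa)$ converges. These roots lie in the upper half-plane, so the other $q$ roots are their conjugates.

The upper and lower clusters have diameter $O(\rho^2)$ and are about $2\rho$ apart. An optimal matching therefore stays within each cluster. With $P_0(w)=\prod_{z\in\mathcal W}(w-z)$, it follows that

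$$f(\kappa)=\rho^4\big(\Phi(t(\kappa))+o(1)\big),\qquad \Phi(t)=d_2\big((w^q+t)P_0,\ (w^q-1)P_0\big)^2,\tag{6}$$

uniformly on the ball.

For each $\rho$, the function $f$ is jointly continuous in $(\kappa,\eta)$. Thus $\eta=\eta(\rho)>0$ can be chosen so small that (6) still holds. For small $\rho$, the open-loop eigenvalues are distinct, and so are the desired ones. The chain and each oscillator are controllable and have disjoint spectra, so the whole system is controllable.

**Three estimates for $\Phi$.** In (5), the value $l=k$ gives the roots of $w^q+1$, and $l=0$ gives those of $w^q-1$. Match $l$ with $l-1$ for $1\le l\le k$, and match the remaining points with themselves. This yields

$$\Phi(1)\le qk\Big(\frac{\pi}{qk}\Big)^2=\frac{\pi^2}{qk}<\frac{20}{n}.\tag{7}$$

At $t=0$, there are $q$ roots at the origin, while all roots of $(w^q-1)P_0$ have modulus one. Hence

$$\Phi(0)\ge q>\theta\,\Phi(1).\tag{8}$$

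For $t\ge0$, one has $d_1(w^q+t,w^q-1)\ge1$. This is clear for $q=1$. For $q\ge2$, every $q$th root of unity has distance at least $\sin(\pi/q)\ge2/q$ from the rays containing the roots of $w^q+t$. Lemma 1.2, the Cauchy–Schwarz inequality and (7) now give

$$\Phi(t)\ge\frac1n>\frac{\Phi(1)}{20}\qquad(t\ge0).\tag{9}$$

**Proof of (a).** Take $\rho$ small. By (6) and (8), every feasible $\kappa$ with $t(\kappa)=0$ satisfies $f(\kappa)>\theta f(0)$. So $t>0$ on the connected set $\mathcal C(\theta)$. By (6) and (9), $f\ge f(0)/20$ there. Lemma 1.1 supplies the local minimizers.

**Proof of (b).** Match the upper open-loop eigenvalues optimally with the upper desired ones. Move each at constant speed along its segment for $\tau\in[0,1]$, and move the conjugates accordingly. The resulting real polynomials satisfy

$$d_2(\chi_0,\chi^\tau)\le\tau\,d_2(\chi_0,\hat\chi),\qquad d_2(\chi^\tau,\hat\chi)\le(1-\tau)\,d_2(\chi_0,\hat\chi).$$

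The triangle inequality forces equality in both. For a controllable single-input system, $\kappa\mapsto\chi_\kappa$ is an affine bijection onto the real monic polynomials of degree $2n$. Hence $\chi^\tau$ comes from a continuous path of gains, along which $f=(1-\tau)^2f(0)$. □

## 4. Several actuators and the log-barrier method

For $p\ge2$, there is no analogue of the bound on $\Theta$ in Theorem 2.1, and Theorem 2.2 also fails. The example of this section applies to the following discrete iteration as well.

**Definition 4.1.** Let $\delta>0$ and $\mu_0>0$. A *modified Newton barrier sequence* starts at $\kappa_0=0$, remains strictly feasible, and satisfies

$$\kappa_{k+1}=\kappa_k-\alpha_kW_k^{-1}\nabla\phi^{\mu_k}(\kappa_k),\qquad \phi^{\mu_k}(\kappa_{k+1})\le\phi^{\mu_k}(\kappa_k).$$

Here $0<\alpha_k\le1$, $0<\mu_{k+1}\le\mu_k$, and $W_k$ is symmetric with

$$W_k\succeq\delta I,\qquad W_k\succeq\nabla^2\phi^{\mu_k}(\kappa_k).$$

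This covers Algorithm 5.1 of [1], started at zero, with exact derivatives, backtracking from the unit step, and the Hessian correction described there, which raises all eigenvalues below $\delta$ to $\delta$.

### 4.1. Construction

The pole placement map for $2\times2$ output feedback on a generic plant of order four has degree two [3]. This suggests a plant for which two isolated output gains, $0$ and $-I$, give the same spectrum. A fifth, weakly actuated mode will distinguish them, and heavy masses will make all other gains ineffective.

Put $y=s^2+s/10$ and

$$H(y)=\begin{bmatrix}1&\frac{-1}{y+1}\\0&1\end{bmatrix}\begin{bmatrix}1&0\\\frac1{y+2}&1\end{bmatrix}\begin{bmatrix}1&\frac1{y+3}\\0&1\end{bmatrix}\begin{bmatrix}1&0\\\frac1{y+4}&1\end{bmatrix}.$$

Then $\det H=1$, and partial fractions give $H=I+\sum_{j=1}^4R_j/(y+j)$ with

$$R_1=\tfrac12\begin{bmatrix}-3&-3\\0&0\end{bmatrix},\quad R_2=\tfrac12\begin{bmatrix}3&2\\3&2\end{bmatrix},\quad R_3=\tfrac12\begin{bmatrix}1&1\\-2&-2\end{bmatrix},\quad R_4=\tfrac12\begin{bmatrix}-1&0\\3&0\end{bmatrix}.$$

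These matrices form a basis of $\mathbb R^{2\times2}$. Indeed, if $\sum_j a_jR_j=0$, then the entries $(2,2)$, $(1,2)$ and $(2,1)$ give $a_3=a_2$, $a_1=a_2$ and $a_4=-a_2/3$. The entry $(1,1)$ then gives $a_2=0$.

Write $R_j=c_jb_j^T$ with

$$b_1=b_3=(1,1)^T,\qquad b_2=(3,2)^T,\qquad b_4=(1,0)^T .$$

Let $n\ge5$. Set $c_5=H(-5)e_1$, and $c_j=0$ for $j>5$. The matrix $C=[c_1,\dots,c_n]$ has rank two. Let $B_\varepsilon\in\mathbb R^{n\times2}$ have the rows

$$b_j^T\operatorname{diag}\Big(1+\frac{\varepsilon}{5-j},\,1\Big)\ \ (j\le4),\qquad \varepsilon e_1^T\ \ (j=5),\qquad e_1^T\ \ (j>5).$$

Put $J=\operatorname{diag}(1,\dots,n)$. Comparing residues and values at infinity shows that

$$I+C(yI+J)^{-1}B_\varepsilon=H(y)\operatorname{diag}\Big(1+\frac{\varepsilon}{y+5},\,1\Big).\tag{10}$$

Let the rows of $C_\perp$ be an orthonormal basis of the orthogonal complement of the row space of $C$. For $2\le p\le n$ and $\varepsilon,\eta\in(0,1]$, define

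$$T=\begin{bmatrix}C\\ \eta C_\perp\end{bmatrix},\qquad \tilde B=[B_\varepsilon,\ \eta e_3,\dots,\eta e_p],$$

and

$$M=T^{-T}T^{-1},\qquad D=M/10,\qquad N=T^{-T}JT^{-1},\qquad B=T^{-T}\tilde B.\tag{11}$$

Thus $M=\operatorname{diag}\big((CC^T)^{-1},\eta^{-2}I\big)$, and $M,D,N$ are symmetric positive definite. The first two rows of $B_\varepsilon$ are independent, so $B$ has full column rank.

In the coordinates $T^{-1}x$, the closed-loop pencil is

$$yI+J-sX_1-X_2,\qquad X_i=\tilde BK_iT.\tag{12}$$

The open-loop polynomial is $\prod_{j=1}^n(y+j)$. Its roots are simple and nonreal, and they do not depend on $\varepsilon$ or $\eta$. No row of $\tilde B$ vanishes, so the system is controllable.

Take the desired polynomial

$$\hat\chi=(y+5+\varepsilon)\prod_{j\ne5}(y+j),\tag{13}$$

which moves only the fifth pair. Let $F_i$ be the leading $2\times2$ block of $K_i$, and regard $F=F(\kappa)=(F_1,F_2)$ as a vector in $\mathbb R^8$.

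Let $\kappa_*$ have $F_2=-I$ and all other entries zero. Then $X_1=0$ and $X_2=-B_\varepsilon C$. Taking determinants in (10) shows that $\kappa_*$ is an exact controller. It satisfies $\|\kappa_*\|^2=2$.

### 4.2. The lower bound

**Lemma 4.6.** *There are constants $r,c,L>0$, depending only on $n$ and $p$, with the following property. Let $\gamma\in(0,1)$ and $\Lambda\ge1$. If $\varepsilon$ is sufficiently small, and then $\eta$ is sufficiently small, the inequalities*

$$f(\kappa)\ge c\|F\|^2+(1-\gamma)f(0),\tag{14}$$

$$\|\nabla f(\kappa)\|\le L\sqrt{f(\kappa)},\qquad\|\nabla^2f(\kappa)\|\le L\tag{15}$$

*hold whenever $\|\kappa\|^2\le2\Lambda^2$ and $\|F\|\le r$.*

*Proof.* Let $\lambda_j^0$ be the root of $y+j$ in the upper half-plane, and let $\hat\lambda_j$ be its desired value. Let $\Delta_0$ be the least distance between two open-loop eigenvalues. Put

$$\sigma=|\hat\lambda_5-\lambda_5^0|,\qquad\text{so that}\quad\varepsilon/5\le\sigma\le\varepsilon .$$

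Fix a closed ball $\mathcal N$, centered at $X=(X_1,X_2)=0$, on which (12) has one eigenvalue $\lambda_j(X)$ within $\Delta_0/8$ of each $\lambda_j^0$. These eigenvalues are simple, and hence smooth in $X$. For $\sigma\le\Delta_0/8$ and $X\in\mathcal N$, the objective equals

$$\tilde f(X)=\sum_{j=1}^n|\lambda_j(X)-\hat\lambda_j|^2 .$$

In particular, $f(0)=\sigma^2$. The linear map $\kappa\mapsto X$ is bounded uniformly in $\varepsilon,\eta\le1$. Therefore (15) holds with a uniform $L$ wherever $X\in\mathcal N$.

We have $X_i=X_i^0+O(\eta\|\kappa\|)$, where $X_i^0=B_\varepsilon F_iC$. Consider the smooth functions $(F,\varepsilon)\mapsto\lambda_j(X^0)$, which equal $\lambda_j^0$ when $F=0$. For $j\le4$, their derivatives with respect to $F$ at $(0,0)$ are

$$F\longmapsto\frac{\operatorname{tr}\big((F_2+\lambda_j^0F_1)R_j\big)}{2\lambda_j^0+1/10}.$$

If all four vanish at some $F$, then $\operatorname{tr}(F_1R_j)=\operatorname{tr}(F_2R_j)=0$ for $j\le4$, because $\lambda_j^0$ is nonreal. Since the $R_j$ form a basis, $F=0$. So the joint derivative is injective.

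Consequently there are $r,c>0$ such that, for $\|F\|\le r$ and $0\le\varepsilon\le r$, we have $X^0\in\frac12\mathcal N$ and

$$\sum_{j\le4}|\lambda_j(X^0)-\lambda_j^0|^2\ge2c\|F\|^2 .$$

The smooth function $\lambda_5(X^0)-\lambda_5^0$ vanishes when $F=0$. It also vanishes when $\varepsilon=0$, since the fifth row of $B_0$ is zero. Its modulus is therefore $O(\varepsilon\|F\|)$, and so at most $c_0\sigma\|F\|$ for a constant $c_0$. Hence

$$\tilde f(X^0)\ge2c\|F\|^2+\sigma^2-2c_0\sigma^2\|F\|\ge c\|F\|^2+\sigma^2-\frac{c_0^2}{c}\sigma^4 .$$

Choose $\varepsilon$ so small that $c_0^2\sigma^2/c\le\gamma/2$. Then choose $\eta$ so small that $X\in\mathcal N$ and $|\tilde f(X)-\tilde f(X^0)|\le\gamma\sigma^2/2$ for all the gains in question. This proves (14). □

**Theorem 4.4.** *Let $n\ge5$ and $2\le p\le n$. Let $\Lambda\ge1$, $\theta>1$, $\gamma\in(0,1)$, $\delta>0$ and $\mu_0>0$. There are $\varepsilon,\eta>0$ such that the system (11) with desired polynomial (13), which has an exact controller with $\|\kappa_*\|^2=2$, satisfies the following for every $u_b\in[2,2\Lambda^2]$.*

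*(a) One has $f\ge(1-\gamma)f(0)$ on $\mathcal C(\theta)$. Hence $\Theta\ge\theta$, and (CP) and every (BP) have spurious local minimizers.*

*(b) Every modified Newton barrier sequence with parameters $\delta,\mu_0$ satisfies $f(\kappa_k)\ge(1-\gamma)f(0)$ for all $k$.*

*(c) Without the bound, $f$ decreases strictly along a segment from $0$ to an exact controller.*

*Proof.* As before, $\sigma^2=f(0)$. The requirements on $\varepsilon$ below do not involve $\eta$, which is chosen last by Lemma 4.6.

(a) Take $\varepsilon$ so small that $\theta\sigma^2<cr^2$. By (14), the set $\mathcal C(\theta)$ contains no point with $\|F\|=r$. Since it is connected and contains $0$, it lies in $\{\|F\|<r\}$. Now use (14) and Lemma 1.1.

(b) The function $\psi^\mu$ in (3) is nondecreasing in $\mu$. Thus

$$\psi^{\mu_{k+1}}(\kappa_{k+1})\le\psi^{\mu_k}(\kappa_{k+1})\le\psi^{\mu_k}(\kappa_k)\le\dots\le\sigma^2 .$$

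Writing $h_k=h(\kappa_k)$, we obtain

$$f(\kappa_k)\le\sigma^2,\qquad\mu_k\log(u_b/h_k)\le\sigma^2.\tag{16}$$

We prove by induction that $\|F(\kappa_k)\|\le r$. This holds for $k=0$. If it holds for $k$, then (14)–(16) give

$$\|F(\kappa_k)\|\le\sigma/\sqrt c,\qquad\|W_k^{-1}\nabla f(\kappa_k)\|\le L\sigma/\delta .$$

The barrier term has gradient $v=2\mu_k\kappa_k/h_k$ and Hessian $vv^T/\mu_k+(2\mu_k/h_k)I$. It remains to estimate $z=W_k^{-1}v$.

Suppose first that $h_k\ge u_b/2$. Since $\log(u_b/h_k)\ge\|\kappa_k\|^2/u_b$, inequality (16) gives $\mu_k\|\kappa_k\|^2\le u_b\sigma^2$. Therefore

$$\delta^2\|z\|^2\le\|v\|^2\le\frac{16\mu_k^2\|\kappa_k\|^2}{u_b^2}\le8\mu_0\sigma^2 .$$

Suppose next that $h_k<u_b/2$. Then (16) gives $\mu_k\le2\sigma^2$. By Definition 4.1 and (15),

$$vv^T/\mu_k\preceq W_k+LI\preceq(1+L/\delta)W_k .$$

Evaluating these quadratic forms at $z$ gives $(v^Tz)^2\le\mu_k(1+L/\delta)\,v^Tz$. Hence

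$$\delta\|z\|^2\le v^Tz\le2(1+L/\delta)\sigma^2 .$$

In both cases,

$$\|F(\kappa_{k+1})\|\le\|F(\kappa_k)\|+\|\kappa_{k+1}-\kappa_k\|\le c'\sigma,$$

where $c'$ depends only on $c,L,\delta,\mu_0$. Taking $\varepsilon$ so small that $c'\sigma\le r$ completes the induction. Inequality (14) then proves (b).

(c) Take $K_1=0$ and $K_2=-\tau e_1e_5^TT^{-1}$ for $0\le\tau\le1$. Only the fifth column of the pencil (12) changes, and its diagonal entry becomes $y+5+\tau\varepsilon$. The other pairs stay fixed, while the fifth moves monotonically along a vertical segment to its desired position. □

**Remark 1.** The local minimizer of (CP) in Theorem 4.4 has $0<f\le\varepsilon^2$, while the gaps between the desired eigenvalues stay bounded below as $\varepsilon\to0$. So Theorem 2.2 does not extend to $p\ge2$. The stopping test of [1, Algorithm 5.1] does not detect the failure in (b), because the complementarity product that it tests equals $\mu_k$ by definition.

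**Remark 2.** The examples degenerate as $\Lambda$ grows. In Section 3 the eigenvalues cluster and the retained modes are weakly actuated. In Section 4 the mass ratio grows. The dependence of $\Theta$ on prescribed conditioning is not determined here. Theorem 3.3 concerns connected routes and local minimizers, and it does not exclude a long step across the obstruction. Theorem 4.4(b) excludes such steps for the iteration of Definition 4.1, but it does not cover the quasi-Newton variant in [1].

## Conclusion

The local solutions of the bounded least-squares problem need not solve the assignment problem. This remains so for controllable systems with symmetric coefficients and with any fixed margin in the gain bound.

- With one actuator and $q$ reassigned pairs, the worst climb ratio lies between $nq/20$ and $4nq$. No spurious local solution lies within $d_1$-distance $\Delta/4$ of desired eigenvalues with separation $\Delta$.
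- With $2\le p\le n$ actuators and $n\ge5$, the climb ratio is unbounded, and spurious local solutions occur arbitrarily close to separated desired eigenvalues.
- In the latter case, the modified Newton barrier method started at zero cannot be guaranteed to reduce the objective by any fixed fraction.
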